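# Local Best-of-Both-Worlds Learning in Heavy-Tailed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic tabular Markov decision processes (MDPs) whose losses have a bounded moment of order $\varepsilon\in(1,2]$ and may be adversarial. Best-of-both-worlds (BOBW) guarantees treat "stochastic" as a property of the whole MDP. We ask whether it can be a property of a state. For the recent BOBW policy optimization algorithm the answer is no: in $T$ episodes it can take a dominated action $\Omega(T)$ times at a state whose losses never change. We give a polynomial-time algorithm that takes such actions $\mathcal O(\log^2T)$ times, whatever happens elsewhere, with known or unknown transitions. More generally, for fully adversarial losses, it can bound the regret of every state-action pair in terms of the number $n$ of times that pair is used. With $S$ states, $A$ actions, horizon $H$ and known transitions, the bound is $\widetilde{\mathcal O}((SA)^{2-2/\varepsilon}(Hn)^{1/\varepsilon})$. The exponent of $SA$ is twice that of the usual regret, and we prove that it is optimal.

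## 1 Introduction

A BOBW algorithm is robust to adversarial losses and has logarithmic regret when the losses are stochastic. For heavy-tailed MDPs, Chen et al. (2026) gave the first such algorithm. Anonymous (2027) obtained better bounds by policy optimization (PO); see also Zhao et al. (2027). For known transitions and unit loss scale, their central estimate is, up to lower-order terms,

$$\mathbb E\,\mathrm{Reg}_T(\pi)\lesssim_\varepsilon H(\log T)^{1-1/\varepsilon}\sum_s\sum_{a\ne\pi(s)}\big(\mathbb E\,n_T(s,a)\big)^{1/\varepsilon},\tag{1}$$

where $n_T(s,a)$ counts the uses of $(s,a)$.

That algorithm updates each state separately, and (1) has one term per pair. Yet the conclusion is global. Losses that vary adversarially at one state void the logarithmic guarantee everywhere, and one heavy tail sets the exponent everywhere. This suggests our question: *can the regret of each pair be bounded by its own count, using only the regime and the tails that lie below it?*

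**Challenges of Local BOBW Learning** There are three obstacles.

(i) *Regret can cancel.* A learner that is ahead of every fixed policy can afford many mistakes at an easy state. Proposition 4.4 shows that this happens.

(ii) *Confidence intervals are unavailable.* Optimism gives local bounds, but an adversarial mean cannot be estimated. We build forecasts and widths that act as confidence intervals in the weighted sums that local regret depends on.

(iii) *A pair can be used in a burst.* Its regret then depends on the downstream losses during that burst, so they must be explored again. Theorem 4.5 quantifies this cost.

**Main Results and Broader Implications** Table 1 summarizes the answer. One setting of our algorithm attains the first two rows together, and another attains the third. The bounds hold with high probability against adaptive adversaries. They allow a different tail at every pair and do not require a unique optimal policy. To our knowledge, no earlier BOBW result for MDPs gives the second or third row, even for bounded losses.

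*Table 1: Known transitions, unit scale, $q=\varepsilon/(\varepsilon-1)$, logarithms omitted.*

| Quantity | Anonymous (2027) | This work |
|---|---|---|
| Global regret, adversarial losses | $H(SA)^{1/q}(HT)^{1/\varepsilon}$ | $(SA)^{1/q}(HT)^{1/\varepsilon}$ |
| Uses of an action with gap $\Delta$ at a stochastic state, adversary elsewhere | can be $\Omega(T)$ | $SAH^{q-1}\Delta^{-q}$ |
| Regret of a pair used $n$ times, adversarial losses | can be $\Omega(T)$ | $(SA)^{2/q}(Hn)^{1/\varepsilon}$, with lower bound $(SA)^{2/q}n^{1/\varepsilon}$ |

## 2 Preliminaries

The MDP has layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_H=\{s_H\}$, a kernel $P$, $S$ states, and at most $A$ actions per state. The letters $i,j$ denote state-action pairs. After prepending a layer if necessary, $s_0$ has one action, with zero loss; we call this pair $\circ$.

Let $\mu^\pi(\cdot)$ be the probability that policy $\pi$ visits a state or pair, and $\mu^\pi(\cdot\mid\cdot)$ the same probability when started from a given state or pair. Put $\mu^\pi(j,i)=\mu^\pi(j)\mu^\pi(i\mid j)$.

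**Learning Protocol** Given the past $\mathcal F_{t-1}$, the learner picks a distribution over Markov policies and the environment picks the law of a loss table $Y_t$. A policy $\pi_t$ is drawn and executed independently of $Y_t$. The learner sees its trajectory and the losses on it. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_{t-1}]$ and $\ell_t=\mathbb E_tY_t$. Value functions for a loss $F$ are $Q^\pi(\cdot;F)$ and $V^\pi(\cdot;F)$, abbreviated $Q_t^\pi,V_t^\pi$ when $F=\ell_t$.

**Definition 2.1 (Tail Profile).** There are known $\varepsilon_i\in(1,2]$ and $L_i>0$ with $\mathbb E_t|Y_t(i)|^{\varepsilon_i}\le L_i^{\varepsilon_i}$. Put $q_i=\varepsilon_i/(\varepsilon_i-1)$ and $L=\max_iL_i$. The profile is *homogeneous* if $\varepsilon_i=\varepsilon$ and $L_i=1$ for all $i$.

**Definition 2.2 (Local Regret).** For $j=(s,a)$ and a policy $\pi$, let

$$\mathrm{Reg}_T(j,\pi)=\sum_{t=1}^T\mathbb E_t\big[\mu^{\pi_t}(j)\big(Q_t^{\pi_t}(j)-V_t^\pi(s)\big)\big],\qquad n_T(j)=\sum_{t=1}^T\mathbb E_t\,\mu^{\pi_t}(j).$$

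This is the loss saved by handing control to $\pi$ whenever the learner is about to play $a$ at $s$. The usual regret is $\mathrm{Reg}_T(\circ,\pi)$.

**Definition 2.3 (Stochastic State).** A pair is *stationary* if $\ell_t(i)$ does not depend on $t$. A state is *stochastic* if its own pairs and all pairs reachable from it are stationary.

Below a stochastic state $s$ there is a time-independent optimal policy $\pi^\star$. With $\Delta(j)=Q^{\pi^\star}(j)-V^{\pi^\star}(s)$, we have

$$\mathrm{Reg}_T(j,\pi^\star)\ge\Delta(j)\,n_T(j).\tag{2}$$

The learner is not told which states are stochastic.

**Additional Notation** The symbol $\lesssim$ hides universal constants, and $\lesssim_\varepsilon$ hides constants depending on $\varepsilon$. A term $\mathbb 1^U\{\cdot\}$ is present only when $P$ is unknown. The map $\chi$ clips to $[-1,1]$, and $0/0=0$.

## 3 Algorithm

The inputs are $T$, $\delta\in(0,1)$, and a set $\mathcal J\ni\circ$ of *monitored* pairs, whose local regret is to be controlled for arbitrary losses. Put

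$$J=|\mathcal J|,\qquad R=SAT,\qquad \iota=10\log(R/\delta),\qquad K=H^4SA^4T.$$

In episode $t$ the algorithm computes policies $\pi_k$ for the *steps* $k=(t-1)K+1,\dots,tK$ and executes one chosen uniformly at random. Whenever $k$ and $t$ appear together, $t$ is the episode of step $k$. We write $\overline\sum=\frac1K\sum_{k=1}^{TK}$ and $\mu_k=\mu^{\pi_k}$.

**Transition Confidence Sets** Let $N_t(i)$ count the visits to $i$ before episode $t$, and let $N_t^+=\max\{1,N_t\}$. Let $\widehat P_t$ be the empirical kernel, uniform at unvisited pairs. The set $\mathcal P_t$ consists of the kernels $P'$ with

$$\Big|\sqrt{P'(u\mid i)}-\sqrt{\widehat P_t(u\mid i)}\Big|\le\sqrt{\iota/N_t^+(i)}\quad\text{for all }i,u.$$

If $P$ is known, set $\widehat P_t=P$ and $\mathcal P_t=\{P\}$. Occupancies of $\pi_k$ under $\widehat P_t$ are written $\widehat\mu_k$.

The next two paragraphs describe a procedure run separately for each pair $i$. There we write $\varepsilon,q$ for $\varepsilon_i,q_i$. Let $x_k=\mu_k(i)$, and let $\overline x_k,\underline x_k$ be its largest and smallest values over kernels in $\mathcal P_t$.

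**Tests with Moment Budgets** A *test* is a triple $\theta=(j,v,\eta)$ with $j\in\mathcal J$, $v\in\{0,1/R,\dots,1\}$ and $\eta\in\{R,R/2,\dots,\eta_0\}$, where $1/(2T)<\eta_0\le1/T$. A test bets that the forecast is biased along one weight sequence, and it retires once it has spent its budget. Starting from $m_0(\theta)=0$, define

$$g_k(\theta)=\eta\big(\widehat\mu_k(j,i)-v\widehat\mu_k(j)\big)\mathbb 1\{m_{k-1}(\theta)\le\iota\},\qquad \widetilde x_k=\max\big\{\overline x_k,\max_\theta|g_k(\theta)|\big\},$$

$$y_k(\theta)=\frac{g_k(\theta)}{\widetilde x_k},\qquad m_k(\theta)=m_{k-1}(\theta)+\frac{\overline x_k|y_k(\theta)|^\varepsilon}{K},\qquad r_k=\max_\theta|y_k(\theta)|.\tag{3}$$

If step $k$ is executed and $i$ is visited, let $Z_t(\theta)=y_k(\theta)(Y_t(i)-f_k)/(4L_i)$, where $f_k$ is the forecast defined next. If $i$ is not visited, let $Z_t(\theta)=0$. The *wealth* of a test starts at $W_0(\theta)=1$ and evolves by

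$$W_t(\theta)=W_{t-1}(\theta)\exp\big(\chi(Z_t(\theta))-m_{tK}(\theta)+m_{(t-1)K}(\theta)\big).\tag{4}$$

**Forecast $f_k$ and Bonus $b_k$** For $N=N_t(i)\ge1$, put $\zeta=(\iota/N)^{1/\varepsilon}$. Let $\widehat\ell$ be the average of $(L_i/\zeta)\chi(\zeta Y/L_i)$ over the $N$ observed losses $Y$ of $i$. Let $I_t$ be the interval with endpoints $\widehat\ell\pm2L_i(\iota/N)^{1/q}$, each clipped to $[-L_i,L_i]$.

An *alarm* occurs when $\sum_\theta W_t(\theta)$ first exceeds $e^\iota$. After an alarm, or if $N=0$, use $I_t=[-L_i,L_i]$ instead.

The forecast $f_k$ is the right endpoint of $I_t$ if $\sum_\theta W_{t-1}(\theta)y_k(\theta)>0$, and the left endpoint otherwise. With $c_k=(\overline x_k-\underline x_k)/\overline x_k$ and $\lambda_t=\min\{1,(\iota/N_t^+(i))^{1/q}\}$, set

$$b_k=L_i\big(58r_k^{\varepsilon-1}+2c_k+4\lambda_t\big),\qquad F_k(i)=f_k-b_k.\tag{5}$$

**Local Policy Update** Evaluate $\pi_k$ optimistically, with $\widehat V_k(s_H)=0$:

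$$\widehat Q_k(i)=F_k(i)+\min_{P'\in\mathcal P_t}\sum_uP'(u\mid i)\widehat V_k(u),\qquad \widehat V_k(s)=\sum_a\pi_k(a\mid s)\widehat Q_k(s,a).\tag{6}$$

Note that $|\widehat Q_k|\le B:=65HL$. At a state $s$, let $o$ range over $s$ itself and all pairs in earlier layers. Maintain

$$\mathsf G_k(s,o,a,a')=\sum_{k'\le k}\widehat\mu_{k'}(o)\,\pi_{k'}(a\mid s)\big(\widehat Q_{k'}(s,a)-\widehat Q_{k'}(s,a')\big).$$

Choose $\pi_k(\cdot\mid s)$ to be a stationary distribution of the continuous-time chain on actions with rates

$$\Lambda(a,a')=\sum_o\widehat\mu_k(o)\,[\mathsf G_{k-1}(s,o,a,a')]_+.\tag{7}$$

These rates involve $\pi_k$ only on earlier layers.

> **Algorithm 1** Local BOBW Policy Optimization
>
> For $t=1,\dots,T$:
> 1. Form $\mathcal P_t$ and the intervals $I_t$.
> 2. For each step $k$ of episode $t$, compute $\pi_k$ forward by (7), then $F_k$ by (3) and (5), then $\widehat Q_k$ backward by (6), and update $\mathsf G_k$.
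> 3. Execute one of these $K$ policies uniformly at random. Update the counts and the wealths (4).

The running time is polynomial in $S,A,H,T$. The bounds $\overline x_k,\underline x_k$ are computed by dynamic programming, as in Jin et al. (2020).

## 4 Analysis

Our bound charges a pair $i$ only for the visits that follow $j=(s,a)$ in excess of those the comparator would make:

$$E_{j,\pi}(i)=\sum_{t=1}^T\mathbb E_t\big[\mu^{\pi_t}(j,i)-\mu^{\pi_t}(j)\mu^\pi(i\mid s)\big]_+.$$

The positive part is inside the expectation. On each layer, these numbers sum to at most $n_T(j)$.

**Theorem 4.1 (Local Data-dependent Bound).** *With probability at least $1-\delta$, Algorithm 1 satisfies the following for every policy $\pi$ and every pair $j$ that is monitored or belongs to a stochastic state:*

$$\mathrm{Reg}_T(j,\pi)\lesssim\sum_iL_i(J\iota^2)^{1/q_i}E_{j,\pi}(i)^{1/\varepsilon_i}+L\,\Xi(n_T(j)),$$

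*where $\Xi(n)=\iota+\mathbb 1^U\{HS\iota\sqrt{An}+HS^3A\iota^2\}$.*

**Theorem 4.2 (Regret Guarantees).** *For a homogeneous profile, each of the following holds with probability at least $1-\delta$.*

*(a) With $\mathcal J=\{\circ\}$, every $\pi$ satisfies*
$$\mathrm{Reg}_T(\circ,\pi)\lesssim(SA\iota^2)^{1/q}(HT)^{1/\varepsilon}+\Xi(T),$$
*and every pair $j$ with $\Delta(j)>0$ at a stochastic state satisfies*
$$\Delta(j)\,n_T(j)\lesssim_\varepsilon SA\iota^2\Big(\frac H{\Delta(j)}\Big)^{q-1}+\mathbb 1^U\Big\{\frac{H^2S^2A\iota^2}{\Delta(j)}+HS^3A\iota^2\Big\}.$$

*(b) With all pairs monitored, every $j$ and $\pi$ satisfy*
$$\mathrm{Reg}_T(j,\pi)\lesssim(SA\iota)^{2/q}\big(Hn_T(j)\big)^{1/\varepsilon}+\Xi(n_T(j)).$$

*Proof.* Hölder's inequality gives $\sum_iE_{j,\pi}(i)^{1/\varepsilon}\le(SA)^{1/q}(Hn_T(j))^{1/\varepsilon}$. Insert this in Theorem 4.1. For the count bound, combine the result with (2) and solve for $n_T(j)$, using $\Delta(j)\le2H$. ∎

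**Remark 4.3.** Tails are local too. For known $P$ and $\mathcal J=\{\circ\}$, Theorem 4.1, (2) and Young's inequality give, at a stochastic state,

$$\Delta(j)n_T(j)\lesssim L\iota+\iota^2\sum_i(cL_i)^{q_i}\big(H/\Delta(j)\big)^{q_i-1},$$

with $c$ universal. The sum includes only pairs $i$ with $\max_{\pi'}\mu^{\pi'}(i\mid j)>\mu^{\pi^\star}(i\mid s)$. No other tail index appears.

The next two results are proved in Appendix D.

**Proposition 4.4 (Local Updates Do Not Give Local Guarantees).** *Fix $\varepsilon\in(1,2]$. There is an MDP with known deterministic transitions, $H=A=2$, and a pair $j$ of gap $1$ at a stochastic state, with the following property. For infinitely many $T$, some deterministic losses in $[-1,1]$ make Algorithm 1 of Anonymous (2027) satisfy $\mathbb E\,n_T(j)\ge c_\varepsilon T$, where $c_\varepsilon>0$.*

**Theorem 4.5 (The Price of Locality).** *Fix $\varepsilon\in(1,2]$, $A\ge2$ and $d\ge1$. There is an MDP with known transitions, $H=d+3$ and $A^{d-1}\le S\le7A^{d-1}$ such that the following holds for all large $T$ and all $\delta\in[1/T,1/10]$. Suppose an algorithm guarantees, in every oblivious environment with homogeneous profile and with probability at least $1-\delta$,*

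$$\mathrm{Reg}_T(j,\pi)\le C\,n_T(j)^{1/\varepsilon}+T^{1/(4q)}\quad\text{for all }j,\pi.\tag{8}$$

*Then*
$$C\gtrsim_\varepsilon\Big(\frac{(SA)^2\log T\,\log(1/\delta)}{\log(SA)}\Big)^{1/q}.$$

This MDP has $\sum_h(|\mathcal S_h|A)^{1/q}\lesssim_\varepsilon(SA)^{1/q}$. Applying Hölder's inequality layer by layer in Theorem 4.1 therefore gives (8) with $C\lesssim_\varepsilon(SA\log T)^{2/q}$ at $\delta=1/T$. The two bounds differ by a factor $\mathcal O_\varepsilon(\log^{1/q}(SA))$.

*Proof of Theorem 4.1.* Work on the event of Lemma B.1. Fix $j=(s,a)$ and $\pi$, and put $w_k(i)=\mu_k(j,i)-\mu_k(j)\mu^\pi(i\mid s)$. Then

$$\mathrm{Reg}_T(j,\pi)=\underbrace{\overline\sum\sum_iw_k(i)\big(\ell_t(i)-F_k(i)\big)}_{\textsf{Forecast-Error}}+\underbrace{\overline\sum\mu_k(j)\big(Q^{\pi_k}(j;F_k)-V^\pi(s;F_k)\big)}_{\textsf{Planning-Error}}.$$

Let $\mathbb P_k^{P'}$ be the trajectory law of $\pi_k$ under $P'$. Summing over trajectories $\tau$ through $j$, define

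$$d_k=\max_{P'\in\mathcal P_t}\sum_{\tau\ni j}\big|\mathbb P_k^{P'}(\tau)-\mathbb P_k^P(\tau)\big|,\qquad \mathsf T=\overline\sum\Big(Hd_k+\sum_ic_k(i)\mu_k(j,i)\Big).$$

For known transitions, $\mathsf T=0$. For unknown transitions, Lemma C.1 gives $\mathsf T\lesssim\Xi(n_T(j))$.

**Bounding Forecast-Error** We claim that

$$\textsf{Forecast-Error}\le2\overline\sum\sum_ib_k(i)[w_k(i)]_++\mathcal O(L\iota+L\mathsf T).\tag{9}$$

Suppose $s$ is stochastic. Then $w_k(i)\ne0$ only for stationary $i$. For such $i$, both $\ell_t(i)$ and $f_k$ lie in $I_t$, which has length at most $4L_i\lambda_t$. Hence $0\le\ell_t(i)-F_k(i)\le2b_k(i)$, and (9) follows.

Suppose instead that $j\in\mathcal J$. Round $\mu^\pi(i\mid s)$ to a nearest grid value $v_i$, and let $\widehat w_k(i)=\widehat\mu_k(j,i)-v_i\widehat\mu_k(j)$. Then

$$\sum_i|\widehat w_k(i)-w_k(i)|\le2Hd_k+SA/R.$$

Sum Lemma B.2 over $i$ and replace $\widehat w_k$ by $w_k$ on both sides. Since $|\ell_t-F_k|$ and $b_k$ are $\mathcal O(L)$, this gives (9).

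**Bounding the Bonus** We have $[w_k(i)]_+\le\mu_k(j,i)\le\mu_k(i)$ and $\overline\sum[w_k(i)]_+=E_{j,\pi}(i)$. Since $(\varepsilon_i-1)q_i=\varepsilon_i$, Hölder's inequality and Lemma B.3 give

$$\overline\sum\big(r_k^{\varepsilon_i-1}+\lambda_t\big)[w_k(i)]_+\lesssim(J\iota^2)^{1/q_i}E_{j,\pi}(i)^{1/\varepsilon_i}.$$

The $c_k$ part of the bonus contributes at most $4L\mathsf T$ to (9).

**Bounding Planning-Error** Let $P'$ attain the minima in (6). The kernel that uses $P$ before the layer of $s$, and $P'$ from that layer on, belongs to $\mathcal P_t$. Hence $\mu_k(j)|Q^{\pi_k}(j;F_k)-\widehat Q_k(j)|\le Bd_k$. Also $|\mu_k(j)-\widehat\mu_k(j)|\le d_k$. Lemma B.4 now gives

$$\textsf{Planning-Error}\le130L+3B\overline\sum d_k\lesssim L+L\mathsf T.$$

Adding the bounds proves the theorem. ∎

## 5 Conclusion

Both the regime and the tails of an MDP can be treated as local properties. Local guarantees at stochastic states come together with a worst-case bound that improves on Anonymous (2027) by a factor $H$, up to logarithms. Local guarantees at all adversarial states double the exponent of $SA$.

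Two limitations remain. The number of updates per episode is polynomial but large. Also, in a fully stochastic MDP, summing our count bounds loses a logarithm and a factor of up to $SA$ against the gap-dependent bound of Anonymous (2027), so we do not supersede that bound.

## A Additional Literature Review

**BOBW and Partially Adversarial MDPs** The guarantees of Dann et al. (2023), Li et al. (2026) and the heavy-tailed works above concern global regret. So do those of Schlisselberg et al. (2026), who allow adversarial transitions at some steps. For bounded losses and unknown transitions, Zhang (2026) attains global regret $\widetilde{\mathcal O}(H\sqrt{SAT})$. Our transition term is larger by $\sqrt S$, but has $n_T(j)$ in place of $T$.

**Conditional Notions of Regret** Definition 2.2 is the MDP form of trigger regret (Celli et al., 2020). Bai et al. (2022) bound trigger regret on game trees under bandit feedback, in terms of $T$. For bandits it is internal regret, and per-action count bounds for bounded losses underlie the swap-regret reduction of Ito (2020).

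**Borrowed Techniques** Forecasting so that a mixture of tests cannot profit is defensive forecasting (Vovk et al., 2005). Noarov et al. (2023) derive conditional regret bounds from unbiased forecasts under full information. Our clipping follows Catoni (2012) and Bubeck et al. (2013), and $\widetilde x_k$ is a form of implicit exploration (Neu, 2015). The alarm is a per-pair version of the switch of Bubeck and Slivkins (2012).

Update (7) is regret matching (Hart and Mas-Colell, 2000) with time selection (Blum and Mansour, 2007). Replacing a fixed point by a mixture of no-regret iterates appears in Zhang et al. (2025). Lemma B.3 adapts the potential used for online Lewis weights (Woodruff and Yasuda, 2023). Lemma C.1 is a pathwise relative of the occupancy estimates of Jin et al. (2020) and Anonymous (2027, Lemma D.13).

## B Proofs for the Known-transition Case

These lemmas hold in both transition settings. They complete the proof when $P$ is known. In Lemmas B.1–B.3 the index $i$ is suppressed as in Section 3.

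### B.1 Concentration

**Lemma B.1.** *With probability at least $1-\delta$, for all $t$, $i$ and $\theta$:*

*(a) $P\in\mathcal P_t$;*

*(b) $\overline\sum x_k/N_t^+(i)\lesssim\iota$;*

*(c) if $i$ is stationary, then $\ell_t(i)\in I_t$;*

*(d) $\overline\sum x_ky_k(\theta)(\ell_t(i)-f_k)\le28L_i\iota$.*

*Proof.* Part (a) follows from the Chernoff bound for each sample size, together with $\mathrm{kl}(\widehat p,p)\ge(\sqrt{\widehat p}-\sqrt p)^2$.

For (b), let $X_t=\mathbb 1\{i\text{ is visited in episode }t\}/N_t^+(i)$. Since $\mathbb E_te^{-X_t}\le e^{-\mathbb E_tX_t/2}$, we have $\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\iota$ except with probability $e^{-\iota}$. Moreover $\sum_tX_t\le2+\log T$.

For the rest we use

$$e^{\chi(z)}\le1+z+|z|^\varepsilon\qquad(z\in\mathbb R).\tag{10}$$

For $|z|\le1$ this follows from $e^z\le1+z+z^2$. For $z>1$ the right side is at least $3$, and for $z<-1$ it is at least $1$.

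Let $i$ be stationary with mean $\ell$, and fix $N$. By (10), the products of $\exp(\pm\chi(\zeta Y/L_i)\mp\zeta\ell/L_i-\zeta^\varepsilon)$ over successive observations are supermartingales. Stop them at the $N$-th observation. Except with probability $2e^{-\iota}$,

$$|\widehat\ell-\ell|\le\frac{2L_i\iota}{\zeta N}=2L_i(\iota/N)^{1/q}.$$

So $\ell\in I_t$ until an alarm occurs.

Now take any $i$, and stop all processes at the first episode with $P\notin\mathcal P_t$. Fix $\theta$ and put $m=m_{tK}(\theta)-m_{(t-1)K}(\theta)$, which is $\mathcal F_{t-1}$-measurable. Since $\mathbb E_t|Y_t(i)-f_k|^\varepsilon\le(2L_i)^\varepsilon$ and $x_k\le\overline x_k$, we have $\mathbb E_t|Z_t|^\varepsilon\le m/2$ and $|\mathbb E_tZ_t|\le1/2$. By (10),

$$\mathbb E_tW_t\le W_{t-1}e^{-m}(1+\mathbb E_tZ_t+m/2)\le W_{t-1}(1+\mathbb E_tZ_t).$$

If $\ell_t(i)\in I_t$, the choice of $f_k$ gives

$$\sum_\theta W_{t-1}(\theta)\mathbb E_tZ_t(\theta)=\frac1{4L_iK}\sum_{k\text{ in episode }t}x_k(\ell_t(i)-f_k)\sum_\theta W_{t-1}(\theta)y_k(\theta)\le0.$$

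Thus total wealth is a supermartingale while $\ell_t(i)\in I_t$. Let $\Theta$ be the set of tests. For stationary $i$, Ville's inequality bounds the probability of an alarm, while the intervals are valid, by $|\Theta|e^{-\iota}$. This proves (c).

For arbitrary $i$, total wealth is at most $e^{\iota+1}$ up to an alarm and is a supermartingale afterwards. So it stays below $e^{2\iota+1}$ except with probability $e^{-\iota}$. Hence $\sum_t\chi(Z_t)\le m_{TK}+2\iota+1$ for every test.

By (10) again, $\exp\big(\sum_{t'\le t}(\mathbb E_{t'}Z_{t'}-\chi(Z_{t'}))-m_{tK}/2\big)$ is a supermartingale. Since $m_{TK}\le\iota+1$, except with probability $|\Theta|e^{-\iota}$ every test satisfies

$$\sum_t\mathbb E_tZ_t\le\tfrac32m_{TK}+3\iota+1\le7\iota.$$

This is (d). Finally $|\Theta|\le8R^3$, so all failure probabilities sum to at most $22R^4e^{-\iota}\le\delta$. ∎

### B.2 Bounding Forecast-Error

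**Lemma B.2.** *On the event of Lemma B.1, let $j\in\mathcal J$, let $v$ be a grid value, and put $\widehat w_k=\widehat\mu_k(j,i)-v\widehat\mu_k(j)$. Then*

$$\overline\sum\widehat w_k(\ell_t(i)-F_k(i))\le2\overline\sum b_k[\widehat w_k]_++28L_i\iota/R.$$

*Proof.* By (3), every $\eta$ satisfies

$$m_{TK}(j,v,\eta)\le\eta\,\overline\sum|\widehat w_k|r_k^{\varepsilon-1}.\tag{11}$$

The right side is at most $\eta T$, so tests with $\eta=\eta_0$ never retire. In particular, $\widetilde x_k=0$ implies $\widehat w_k=0$.

Let $\eta$ be the largest grid value with $m_{TK}(j,v,\eta)\le\iota$. Either $\eta=R$, or (11) applied to $2\eta$ gives $\iota/\eta\le2\overline\sum|\widehat w_k|r_k^{\varepsilon-1}$. The test $(j,v,\eta)$ never retires, so Lemma B.1(d) yields

$$\overline\sum\frac{x_k}{\widetilde x_k}\widehat w_k(\ell_t(i)-f_k)\le\frac{28L_i\iota}{R}+56L_i\overline\sum|\widehat w_k|r_k^{\varepsilon-1}.$$

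If $\widetilde x_k>\overline x_k$, then $r_k=1$. Hence $0\le1-x_k/\widetilde x_k\le r_k^{\varepsilon-1}+c_k$ whenever $\widetilde x_k>0$. As $|\ell_t(i)-f_k|\le2L_i$, we obtain

$$\overline\sum\widehat w_k(\ell_t(i)-f_k)\le\overline\sum b_k|\widehat w_k|+28L_i\iota/R.$$

Add $\overline\sum b_k\widehat w_k$ to both sides. ∎

### B.3 Bounding the Bonus

**Lemma B.3.** *On the event of Lemma B.1, $\overline\sum x_k(r_k^\varepsilon+\lambda_t^q)\lesssim J\iota^2$.*

*Proof.* The $\lambda_t$ part follows from Lemma B.1(b). For the other part, fix $j\in\mathcal J$. Consider only those steps at which $r_k>0$ is attained by a test $\theta_k=(j,v_k,\eta_k)$. For these steps put

$$\vartheta_k=\eta_k(1,v_k),\qquad\psi_k=\frac{(\widehat\mu_k(j,i),\,-\widehat\mu_k(j))}{\widetilde x_kr_k},\qquad\rho_k=\frac{\overline x_kr_k^\varepsilon}K,$$

and $M_k=R^{-2}I+\sum_{k'\le k}\rho_{k'}\psi_{k'}\psi_{k'}^\top$.

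The test $\theta_k$ had not retired at any $k'\le k$. Hence $\langle\vartheta_k,\psi_{k'}\rangle=y_{k'}(\theta_k)/r_{k'}\in[-1,1]$. Since $\varepsilon\le2$,

$$\vartheta_k^\top M_k\vartheta_k\le2+\sum_{k'\le k}\rho_{k'}|\langle\vartheta_k,\psi_{k'}\rangle|^\varepsilon\le2+m_k(\theta_k)\le4\iota.$$

Also $|\langle\vartheta_k,\psi_k\rangle|=1$. Cauchy–Schwarz and the matrix determinant lemma give

$$\frac{\rho_k}{4\iota}\le\rho_k\psi_k^\top M_k^{-1}\psi_k=1-\frac{\det M_{k-1}}{\det M_k}\le\log\frac{\det M_k}{\det M_{k-1}}.$$

The tests $(j,0,\eta_0)$ and $(j,1,\eta_0)$ never retire. So the first coordinate of $\psi_k$ and the sum of its coordinates are at most $2T$ in absolute value, and $\|\psi_k\|^2\le20T^2$. Using $\sum_k\rho_k\le T$ to bound the final determinant, we get $\sum_k\rho_k\le8\iota\log(1+20R^2T^3)\lesssim\iota^2$. Sum over $j\in\mathcal J$ and use $x_k\le\overline x_k$. ∎

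### B.4 Bounding Planning-Error

**Lemma B.4.** *If $P\in\mathcal P_t$ for all $t$, then every $j=(s,a)$ and $\pi$ satisfy*
$$\overline\sum\widehat\mu_k(j)\big(\widehat Q_k(j)-V^\pi(s;F_k)\big)\le130L.$$

*Proof.* At any state $u$, view $\mathsf G_k$ as a vector indexed by $(o,a',a'')$. Stationarity gives

$$\langle[\mathsf G_{k-1}]_+,\mathsf G_k-\mathsf G_{k-1}\rangle=\sum_{a',a''}\pi_k(a'\mid u)\Lambda(a',a'')\big(\widehat Q_k(u,a')-\widehat Q_k(u,a'')\big)=0.$$

So $\|[\mathsf G_k]_+\|^2$ grows by at most $\|\mathsf G_k-\mathsf G_{k-1}\|^2\le4B^2SA^2$ per step. Every coordinate of $\mathsf G_{TK}/K$ is therefore at most $2B/(H^2A)$.

Next, $\widehat Q_k(i)\le F_k(i)+\sum_uP(u\mid i)\widehat V_k(u)$. Telescoping along $\pi$ bounds $\widehat Q_k(j)-V^\pi(s;F_k)$ by

$$\sum_{a'}\pi(a'\mid s)\big(\widehat Q_k(s,a)-\widehat Q_k(s,a')\big)+\sum_{u\ne s}\mu^\pi(u\mid s)\big\langle\pi_k(\cdot\mid u)-\pi(\cdot\mid u),\widehat Q_k(u,\cdot)\big\rangle.$$

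Multiply by $\widehat\mu_k(j)=\widehat\mu_k(s)\pi_k(a\mid s)$ and sum over $k$. The result is a nonnegative combination of the coordinates $\mathsf G_{TK}(s,s,a,a')$ and $\mathsf G_{TK}(u,j,a',a'')$, with total weight at most $HA$. Dividing by $K$ gives at most $2B/H=130L$. ∎

## C Proofs for the Unknown-transition Case

**Lemma C.1.** *On the event of Lemma B.1, every $j$ satisfies $\mathsf T\lesssim HS\iota\sqrt{An_T(j)}+HS^3A\iota^2$.*

*Proof.* Put $\beta_i=2\sqrt{\iota/N_t^+(i)}$, so that $|\sqrt{P'(u\mid i)}-\sqrt{P(u\mid i)}|\le\beta_i$ for $P'\in\mathcal P_t$. Define

$$e_{k,h}^2=|\mathcal S_{h+1}|\sum_{i\text{ in layer }h}\mu_k(i)\beta_i^2,\qquad e_k=\sum_he_{k,h}.$$

Minkowski's inequality and Lemma B.1(b) give

$$\Big(\overline\sum e_k^2\Big)^{1/2}\lesssim\iota\sum_h\sqrt{|\mathcal S_h||\mathcal S_{h+1}|A}\le\iota S\sqrt A.\tag{12}$$

Fix $k$ and drop it from the notation. For $P'\in\mathcal P_t$, change $P'$ into $P$ one layer at a time, from the first layer onward. The change at layer $h$ moves the square root of the trajectory law by at most $e_h$ in $\ell_2$. Hence

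$$\big\|\sqrt{\mathbb P^{P'}}-\sqrt{\mathbb P^P}\big\|_2\le e.\tag{13}$$

By Cauchy–Schwarz, $d\le2e\sqrt{\mu(j)}+e^2$.

Write $\mu'$ for occupancies under $P'$. For a nonterminal state $z$, the same layerwise change gives

$$\mu'(z)-\mu(z)=\sum_{i,u}\mu(i)(P'-P)(u\mid i)\,\mu'(z\mid u),$$

where $u$ ranges over the layer after $i$. Let $\xi_u=(\sqrt{\mu'(z\mid u)}-\sqrt{\mu(z\mid u)})^2\le1$. We have $|P'-P|\le2\beta_i\sqrt P+\beta_i^2$ and $\mu'(z\mid u)\le2\mu(z\mid u)+2\xi_u$. Therefore

$$|P'-P|(u\mid i)\,\mu'(z\mid u)\le4\beta_i\sqrt{P(u\mid i)}\,\mu(z\mid u)+2P(u\mid i)\xi_u+3\beta_i^2.$$

Apply (13) to the kernel that switches from $P$ to $P'$ at layer $h$. Data processing with the disjoint events "$u$ and $z$ are visited" gives $\sum_{u\in\mathcal S_h}\mu(u)\xi_u\le e^2$. Consequently

$$|\mu'(z)-\mu(z)|\le U(z):=4\sum_{i,u}\mu(i)\beta_i\sqrt{P(u\mid i)}\,\mu(z\mid u)+5He^2.$$

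Let $\gamma(z)=\mu(j)\mu(z\mid j)/\mu(z)\in[0,1]$. Since $U$ does not depend on $P'$, we have $\sum_ic(i)\mu(j,i)\le2\sum_z\gamma(z)U(z)$. With $i$ restricted to layer $h$,

$$\sum_{i,u,z}\mu(i)P(u\mid i)\mu(z\mid u)\gamma(z)^2\le H\mu(j),\qquad\sum_{i,u,z}\mu(i)\beta_i^2\mu(z\mid u)\le He_h^2.$$

Cauchy–Schwarz on each layer now gives $\sum_ic(i)\mu(j,i)\le8He\sqrt{\mu(j)}+10HSe^2$. Sum this and the bound on $d$ over steps, using Cauchy–Schwarz and (12). ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 4.4

We use the conventions of Anonymous (2027), with moment bound $1$ and $\alpha=1/\varepsilon$. The initial state has actions *in* and *out*, leading to last-layer states $s$ and $s'$. Each of these has a *good* action of loss $0$ and a *bad* action of loss $1$. Action *out* has loss $0$. Let $j=(s,\text{bad})$.

For known transitions their algorithm does not depend on $T$. We need the following facts from their Section 3, Lemma B.8 and Theorem B.2.

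- At $s$, the policy minimizes $\langle p,\sum_{\tau<t}(\widehat Q_\tau-d_\tau)\rangle-\frac{\beta_t}\alpha\sum_ap_a^\alpha$. Their other two bonuses are action-independent in the last layer.
- The sequence $\beta_t$ is nondecreasing, and $\beta_t^\varepsilon\ge\sum_{\tau\le t}\widetilde\mu_\tau^{1-\varepsilon}$. Here $\widetilde\mu_t=\mu^{\pi_t}(s)+\min\{1,\Gamma/t\}$ for a constant $\Gamma$.
- The estimator satisfies $\mathbb E_t|\widehat Q_t(a)|\le2$. With two actions, $d_t$ is at least as large for the less likely action, and $0\le d_t(a)\le\beta_t(\min_{a'}\pi_t(a'\mid s))^{\alpha-1}$.
- Expected regret is $o(T)$ uniformly over loss sequences. It is $\mathcal O(\log T)$ for fixed losses with unique optimal actions.

Let $p_t=\pi_t(\text{bad}\mid s)$. Let $D_t$ be the bad-minus-good difference of $\sum_{\tau<t}(\widehat Q_\tau-d_\tau)$. First-order optimality gives

$$D_t=\beta_t\big(p_t^{\alpha-1}-(1-p_t)^{\alpha-1}\big).$$

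If $p_t\le1/2$, then $d_t(\text{good})\le d_t(\text{bad})$. If $p_t>1/2$, then $D_t+d_t(\text{good})\le2\beta_t$. By induction, $D_t\le2\beta_t+\sum_{\tau<t}\|\widehat Q_\tau\|_1$. In both cases it follows that

$$p_t^{\alpha-1}\le4+\beta_t^{-1}\sum_{\tau<t}\|\widehat Q_\tau\|_1.\tag{14}$$

First give *in* the loss $1$ forever. Then $\mathbb E\sum_{t\le T}\widetilde\mu_t=\mathcal O(\log T)$. So there are a constant $C_1$ and infinitely many powers of two $t_0$ with $\mathbb E\sum_{t_0<t\le2t_0}\widetilde\mu_t\le C_1$. For such a $t_0$, set $T=16t_0$ and change the loss of *in* to $-1$ after episode $2t_0$.

By Markov's inequality, with probability at least $3/4$ we have both

$$\sum_{t_0<t\le2t_0}\widetilde\mu_t\le8C_1\qquad\text{and}\qquad\sum_{t\le T}\|\widehat Q_t\|_1\le32T.$$

On this event, convexity gives $\beta_t^\varepsilon\ge t_0(8C_1/t_0)^{1-\varepsilon}$ for $t>2t_0$. Then (14) gives $p_t\ge c$ for $2t_0<t\le T$, with $c>0$ independent of $T$.

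The policy (in, good) has total loss $-3T/4$. The regret bound therefore forces $\mathbb E\sum_{t>2t_0}\mu^{\pi_t}(s)\ge3T/4-o(T)$. Discarding the complementary event costs at most $T/4$, so $\mathbb E\,n_T(j)\ge c(T/2-o(T))$. ∎

### D.2 Proof of Theorem 4.5

**The MDP** Put $m=A^{d-1}$. From $s_0$ the process moves uniformly to one of $m$ *selector* states, each with actions $0,\dots,A-1$. All of these lead to one *gate* state, which has two actions. The action *skip* leads to a chain of length $d$. The other action, whose pair we call $e$, leads to a deterministic $A$-ary tree with $d$ layers of states. The $mA$ pairs in its last layer are the *leaves*. Only selectors and leaves have nonzero losses.

Let $C_0=T^{1/(4q)}$. We may assume $C\le C_0$, since otherwise the claim holds for large $T$. Put $\Delta=1/(8C_0)$ and $\gamma=(2\Delta)^{1/(\varepsilon-1)}$.

Let $\nu_\pm$ put mass $\frac34\gamma^\varepsilon$ at $\pm1/\gamma$, mass $\frac14\gamma^\varepsilon$ at $\mp1/\gamma$, and the rest at $0$. These laws have $\varepsilon$-th moment $1$ and means $\pm\Delta$, and $\mathrm{KL}(\nu_+\|\nu_-)\le(2\Delta)^q$.

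In the *base* environment all leaves have law $\nu_+$, independently. The local regret of $e$ against skipping is then $\Delta n_T(e)$. By (8), with probability at least $1-\delta$,

$$n_T(e)\le N_0:=(2C/\Delta)^q+2C_0/\Delta=\mathcal O_\varepsilon(\sqrt T).\tag{15}$$

An environment may set all losses to zero after any fixed time. So (8) also implies that, at each fixed time, all local regrets are at most $G_0=2C_0T^{1/\varepsilon}$ with probability at least $1-\delta$. Below, the *count* of a pair over a period is the corresponding part of the sum defining $n_T$.

**Selector Losses** Put $\kappa=1/(16mA^2)$ and $G_1=\lceil G_0/\Delta\rceil=\Theta(T^{1-1/(2q)})$. Time is divided into cycles. Cycle $r$ consists of $m(A-1)$ *windows* of length $W_r=16mAG_r/\kappa$, indexed lexicographically by the selector pairs $(s,a)$ with $a\ge1$. Set $G_{r+1}=G_r+m(A-1)W_r$, so fewer than $G_r$ episodes precede cycle $r$.

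The ratio $G_{r+1}/G_r$ is polynomial in $mA$. Hence $\Omega_\varepsilon(\log T/\log(SA))$ complete cycles fit in $T$ episodes. After the last one, selector losses are zero.

At the start of each cycle, every selector pair $(s,a)$ is reset to loss $\kappa a$. At the start of window $(s,a)$, the loss of $(s,a-1)$ is *raised* to $1$ for the rest of the cycle.

**Every Window Forces a Burst** Fix a window $j=(s,a)$ of cycle $r$, and write $G=G_r$ and $W=W_r$. Compare a pair $(s,c)$ with the policy that plays $a'$ at $s$ and then skips. In the base environment the learner's continuation value is nonnegative, and earlier cycles contribute at least $-G$. So with probability at least $1-2\delta$, at both the start and the end of the window,

$$\sum_{t\text{ so far in this cycle}}\mathbb E_t\mu^{\pi_t}(s,c)\,\big(\ell_t(s,c)-\ell_t(s,a')\big)\le2G\quad\text{for all }c,a'.\tag{16}$$

At the start of the window, take $c=a$ and $a'=a-1$. Including earlier cycles, the count of $j$ before the window is at most $3G/\kappa$.

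At the end of the window, take $a'=a$.

- If $c>a$, the loss difference is at least $\kappa$ throughout. So the count of $(s,c)$ in the window is at most $2G/\kappa$.
- If $c<a$, the difference is at least $-\kappa A$ before $(s,c)$ is raised and at least $1/2$ afterwards. So its count in the window is at most $4G+2\kappa An_c$, where $n_c$ is its count in the cycle.

Since $\sum_cn_c\le AW$, the actions other than $a$ have total count at most $2AG/\kappa+2\kappa A^2W=4AG/\kappa$ in the window. The state $s$ has count $W/m=16AG/\kappa$ there.

Let $\mathcal A$ be the event that:

- the count of $j$ before the window is at most $3G/\kappa$;
- the count of $j$ in the window is at least $12AG/\kappa$;
- the count of $e$ up to the end of the window is at most $N_0$.

With (15), we have shown that $\mathcal A$ has base probability at least $1-3\delta$.

**Every Burst Forces Exploration** For a leaf $z$, let the *alternative* environment give $z$ the law $\nu_-$ during this window and agree with the base otherwise. Compare $j$ with the policy that plays $a$ at $s$, enters the tree, and goes to $z$.

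An episode before the window contributes at least $-\Delta\,\mathbb E_t\mu^{\pi_t}(j)$ to this local regret. An episode in the window contributes at least $\Delta\,\mathbb E_t[\mu^{\pi_t}(j)-\mu^{\pi_t}(e)]$. For large $T$ we have $N_0\le G$. So on $\mathcal A$, the local regret at the end of the window is at least

$$\Delta\big(12AG/\kappa-3G/\kappa-N_0\big)>G_0.$$

Hence $\mathcal A$ has probability at most $\delta$ under the alternative.

Stop the interaction just before the first episode that would push the count of $e$ above $N_0$. This rule is predictable. The event $\mathcal A$ is determined by the stopped history, including the learner's randomness. Let $X$ be the number of visits to $z$ in the window before stopping. The chain rule and data processing give

$$(2\Delta)^q\,\mathbb E_{\rm base}X\ge(1-3\delta)\log\frac1\delta-\log2\ge\frac13\log\frac1\delta.$$

Sum over all windows and all $mA$ leaves. Every visit to a leaf follows a visit to $e$, and the stopping rule is the same in every term. So the expectations sum to at most $N_0$. Therefore

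$$\frac{(SA)^2\log T\,\log(1/\delta)}{\log(SA)}\lesssim_\varepsilon(2\Delta)^qN_0\le(4C)^q+1.$$

The left side tends to infinity with $T$, so the theorem follows. ∎
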